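# Is Memory a Good Cure for Mode Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao et al. base their analysis of discriminator features on one claim about generative adversarial nets (GAN): if the two players are trained to optimality in turn, the generator hops between modes unless the ratio $\alpha=p_g/p_r$ is already constant. Their players remember one round. With unlimited memory, the average generator is known to converge to the data, so one might expect a long finite memory to make the hopping negligible. We show that it does not. Suppose the discriminator responds to the last $m$ generators and the generator responds to the last $n$ discriminators. For data with many light modes and long queues, the worst-case share of the data missed by all $m$ stored generators together is asymptotically $n/(m+n)$. With equal queues this is one half, however long they are. The bound holds for both standard GAN losses. When the generator loss is the ratio itself, we find the cause: training is coordinate descent on the overlap between the stored generators and their successors. Consequently, small errors in the ratio are amplified permanently. With a little noise, collapse occurs from every initial state, and even the average of all generators ever produced approaches the normalized square root of the data distribution.

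## 1 Introduction

Mode collapse is the failure of a generative model to produce part of the data it was trained on. In GAN [2] it often takes the form of mode hopping. The generator moves to the samples that the discriminator likes best, the discriminator learns to reject them, and the generator moves on [3].

Mao et al. [1] use this phenomenon to study the discriminator as a feature extractor. Their Corollary 2 says that under alternating best responses, hopping is avoided only if $\alpha=p_g/p_r$ is constant on the real data. Their conclusions about discriminator features rest on this corollary, and they propose the ratio as a tool for improving training. Their argument, however, lets each player see only the latest opponent.

Forgetting has often been blamed for mode collapse [4], and several methods give the players a memory. Shrivastava et al. [5] replay old generated samples to the discriminator. Grnarova et al. [6] train each player against past opponents and prove convergence for shallow discriminators. Ge et al. [7] use fictitious play, in which each player responds optimally to all past opponents, and prove that the average generator converges to the data. These two theorems need the whole history, whereas the implementations store a bounded number of models. In online learning, bounded recall is known to cause regret against an adversarially chosen sequence [8, 9]. That does not settle the GAN case, where the opponent is itself a learner. We know of no earlier bound for GAN best responses between a memory of one round and unlimited memory.

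For this range there are three possibilities. a) The hopping in [1] fades as the memory grows; b) it survives on exceptional runs only; c) training actively moves toward it. We rule out a) for the standard losses, and we establish c) when the generator loss is the ratio.

The contributions are as follows. a) We prove that $m$ stored generators and $n$ stored discriminators can miss a share $n/(m+n)$ of the data, up to the weight of one mode. For equal queues and uniform data, this survives corruption of a fixed fraction of the initial history. b) We prove matching upper bounds. c) For the ratio loss, we show that a small initial error leaves a larger permanent error, which does not shrink when both queues grow in proportion. d) For the same loss with noise, we prove collapse from every initial state and identify the wrong distribution that is learned.

Three tools are borrowed. The greedy allocation in Proposition 2 is a divisor method of apportionment [10]. The use of a palindromic memory to obtain an energy comes from threshold automata [11]. The Gibbs law of noisy best responses is standard in potential games [12].

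## 2 Analyze stored discriminators as a cause of mode collapse

Let the real distribution $p=p_r$ have $K\ge2$ modes, modeled as points of positive mass, and let $p_{\max}$ be the largest mass. As in [1], the players have unlimited capacity. In round $t$ the generator outputs a distribution $g_t$ on the modes. The discriminator is then trained to optimality against the last $m$ generators, which gives [2]

$$q_t=\frac1m\sum_{i=0}^{m-1}g_{t-i},\qquad \alpha_t=\frac{q_t}{p},\qquad D_t=\frac1{1+\alpha_t}.\tag{1}$$

The loss of a generated sample is therefore a function $h$ of the ratio. We allow any strictly increasing, concave, Lipschitz $h:[0,\infty)\to\mathbb R$. The non-saturating loss $-\log D$ gives $h(\alpha)=\log(1+\alpha)$. The minimax loss gives $h(\alpha)=\log(c_0+\frac{\alpha}{1+\alpha})$, where any constant $c_0>0$ may be used to remove the value $-\infty$.

**Definition 1.** The *score* of mode $x$ in round $t$ is its average loss against the last $n$ discriminators,

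$$s_t(x)=\frac1n\sum_{j=1}^{n}h(\alpha_{t-j}(x)).\tag{2}$$

A *run* starts from an arbitrary history $(g_t)_{t\le0}$, and for $t\ge1$ each $g_t$ is supported on the minimizers of $s_t$.

Put $N=m+n$. The score depends on the preceding $N-1$ generators. The case $m=n=1$ is that of [1], and the general case is the method of [7] with first-in-first-out queues.

A single best response is usually a point mass, so we judge a run by the mixture $q_t$. Its *missing mass* is $M_t=p(\{x:q_t(x)=0\})$, which is at most the total variation distance $\mathrm{TV}(q_t,p)$. A bar denotes a time average, $\overline Z=\limsup_T\frac1T\sum_{t=1}^TZ_t$.

We look for runs of period $N$ in which each mode is played in one block of consecutive rounds. Identify rounds with the circle $\mathbb Z_N$, and call an arc of $m$ rounds a *window*. In a sequence of period $N$, Equation (2) uses exactly the $n$ windows that avoid $t$. Define

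$$\sigma_x(r)=\frac1n\sum_{i=0}^{n-1}h\!\left(\frac{\min\{m,(r-i)_+\}}{m\,p(x)}\right).\tag{3}$$

This is nondecreasing in $r$. For $r\le N-1$, it is the score of $x$ when, of the preceding $N-1$ rounds, exactly the last $r$ played $x$.

**Proposition 1.** Suppose a sequence of period $N$ plays $x$ exactly on an arc $I$ of length $L$. Then $s_t(x)\le\sigma_x(L-1)$ for $t\in I$, and $s_t(x)\ge\sigma_x(L)$ for $t\notin I$.

*Proof:* The cases $L=0$ and $L=N$ are immediate. Otherwise, write $H(W)=h\big(|W\cap I|/(mp(x))\big)$. Then

$$n\,[s_{t+1}(x)-s_t(x)]=H(W_-)-H(W_+),\tag{4}$$

where $W_-=\{t-m+1,\dots,t\}$ and $W_+=\{t+1,\dots,t+m\}$.

Measure positions from the midpoint of $I$, and suppose $t+\frac12$ has position $d\in[0,N/2]$. The midpoints of $W_-$ and $W_+$ are at $d-m/2$ and $d+m/2$. On the circle, the first is at least as close to $0$ as the second. The overlap of two arcs is nonincreasing in the distance between their midpoints, so (4) is nonnegative.

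By reflection symmetry, $s_t(x)$ is a nondecreasing function of the distance from $t$ to the midpoint of $I$. It equals $\sigma_x(L-1)$ in the last round of $I$ and $\sigma_x(L)$ in the next round, which gives both claims. ∎

It remains to choose compatible block lengths.

**Proposition 2.** There is a run of period $N$ that plays each mode $x$ in one block of length $L_x\ge0$. If $p_{\max}<m/N$, then $L_x\le p_{\max}N+1$ for all $x$.

*Proof:* Start with all lengths zero. Then, $N$ times, increase by one a length $L_x$ whose $\sigma_x(L_x)$ is smallest. As each $\sigma_x$ is nondecreasing, the final lengths satisfy

$$\sigma_x(L_x-1)\le\sigma_y(L_y)\quad\text{for all }y\text{ and all }x\text{ with }L_x\ge1.\tag{5}$$

Place the blocks around the circle in any order. By Proposition 1 and (5), every round is a best response.

For the bound, choose $y$ with $L_y\le p(y)N$, and suppose $r=L_x-1>p_{\max}N$. For every $i\ge0$,

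$$\frac{\min\{m,(r-i)_+\}}{p(x)}\ \ge\ \Big(N-\frac{i}{p_{\max}}\Big)_+\ \ge\ \frac{(L_y-i)_+}{p(y)}.$$

The first inequality is strict at $i=0$. Hence $\sigma_x(r)>\sigma_y(L_y)$, contradicting (5). ∎

We call this a *block run*. It gives our first lower bound.

**Theorem 1.** For every loss $h$, all $m,n$, and every $p$ with $p_{\max}<m/N$, a block run satisfies

$$\overline M\ \ge\ \frac nN-p_{\max},\qquad \overline{\mathrm{TV}(q_t,p)}\ \ge\ \frac n{2N}\Big(1-\frac{p_{\max}N}{m}\Big).$$

*Proof:* At least $n-L_x+1\ge n-p_{\max}N$ of the $N$ windows miss the block of $x$. Weighting by $p(x)$ gives the first bound.

For the second, fix $x$ and write $mq_t(x)=L_x-b_t$, where $b_t$ counts the rounds of the block outside the current window. Then $\overline b=nL_x/N$. Let $z$ be the fraction of windows with $b_t=0$, so that $z\ge(m-p_{\max}N)/N$. For any real $c$,

$$\overline{|b-c|}\ge z|c|,\qquad \overline{|b-c|}\ge\overline b-(1-z)|c|.$$

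Adding these with weights $1-z$ and $z$ gives $\overline{|b-c|}\ge z\overline b$. Taking $c=L_x-mp(x)$, we obtain

$$\overline{|q_t(x)-p(x)|}\ \ge\ \frac{m-p_{\max}N}{N}\cdot\frac{nL_x}{mN}.$$

Sum over $x$ and divide by two. ∎

A periodic run would matter little if small disturbances destroyed it. The next theorem allows a number of disturbed rounds proportional to the memory. It is proved in Appendix 1.

**Theorem 2.** Let $p$ be uniform on $K\ge3$ modes, let $m=n$, and let $K$ divide $N$. For every $\eta>0$ there are $\varepsilon>0$ and $m_0$, depending only on $\eta,K,h$, with the following property. If $m\ge m_0$ and the last $N$ rounds of the history differ from a block run in at most $\varepsilon N$ places, then

$$\mathrm{TV}(q_t,p)\ge\frac12-\frac1K-\eta\qquad\text{for all }t\ge0.$$

## 3 Analyze the counterpart of the stored discriminators – the stored generators

The bounds of Theorem 1 become small when $m$ is much larger than $n$. We now show that storing generators does help, and by the amount those bounds allow.

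**Theorem 3.** Every run satisfies $\mathrm{TV}(q_t,p)\le(K-1)n/m$ for all $t\ge m$. If $K\le N$, it also satisfies

$$\overline M\le\frac{n+K-1}{N+K-1}.$$

*Proof:* Suppose $q_t(x)>0$, and let $\tau\in(t-m,t]$ be the last round with $g_\tau(x)>0$. Jensen's inequality gives $\sum_yp(y)s_\tau(y)\le h(1)$, so $s_\tau(x)\le h(1)$. Hence $\alpha_{\tau-j}(x)\le1$ for some $1\le j\le n$, and

$$mq_t(x)\le mq_{\tau-j}(x)+j\le mp(x)+n.$$

At most $K-1$ modes have $q_t(x)>p(x)$, which proves the first claim.

Call a mode *stale* if it received no mass in the preceding $N-1$ rounds. Stale modes have score $h(0)$, and all others have a larger score. So while $x$ is stale, only stale modes receive mass. A mode that receives mass is not stale in the next $N-1$ rounds. Since $K\le N$, a stale mode therefore receives mass within $K$ rounds.

It follows that successive appearances of $x$ are at most $N+K-1$ rounds apart. A gap of length $G$ produces $(G-m)_+$ windows without $x$. The fraction of such windows is thus at most $1-m/(N+K-1)$. ∎

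Theorems 1 and 3 combine as follows.

**Corollary 1.** If $K\le N$ and $p_{\max}<m/N$, the worst value of $\overline M$ over all runs lies between $\frac nN-p_{\max}$ and $\frac nN+\frac KN$. If $n\le m$ and $p_{\max}\le\frac13$, the worst value of $\overline{\mathrm{TV}(q_t,p)}$ lies between $\frac{n}{12m}$ and $\frac{(K-1)n}{m}$.

In the worst case, then, storing $n$ discriminators divides the useful length of the generator queue by $n$.

## 4 Analyze the ratio as the generator loss

To see which runs actually occur, we take $h(\alpha)=\alpha$ throughout this section. This case arises in two ways. In the original GAN, the harmonic mean of the stored discriminators is then $1/(1+s_t)$, so it describes a generator trained against that ensemble with either standard loss. It is also fictitious play with queues in the Pearson $\chi^2$ game $E_gT-E_p(T+T^2/4)$ of [13], whose optimal critic is $T=2(\alpha-1)$.

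Equation (2) becomes

$$s_t(x)=\frac1{mn}\sum_{d=1}^{N-1}\kappa(d)\,\frac{g_{t-d}(x)}{p(x)},\qquad \kappa(d)=\min\{d,m,n,N-d\}.\tag{6}$$

Since $\kappa(d)=\kappa(N-d)$, we may regard $\kappa$ as an even function on $\mathbb Z_N$, with $\kappa(0)=0$ and total $mn$.

Write $\langle u,v\rangle=\sum_xu(x)v(x)/p(x)$. For a distribution $u$, put $\chi^2(u)=\|u-p\|^2=\|u\|^2-1$.

**Definition 2.** The *overlap* of distributions $(u_a)_{a\in\mathbb Z_N}$ is

$$U=\frac1{mnN}\sum_{a,b}\kappa(a-b)\langle u_a,u_b\rangle.$$

We write $U_t$ for the overlap of $g_{t-N+1},\dots,g_t$, each placed at its round modulo $N$.

For a window $W$, let $A_W$ and $B_W$ be the averages of the $u_a$ inside and outside $W$. Let $f$ be the average of all the $u_a$, and let $E_W$ average over the $N$ windows.

**Proposition 3.** Along every run,

$$U_{t-1}-U_t=\frac2N\Big[\sum_xg_{t-N}(x)s_t(x)-\min_xs_t(x)\Big]\ge0.\tag{7}$$

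Moreover,

$$U=E_W\langle A_W,B_W\rangle=1+\chi^2(f)-\frac mn\,E_W\|A_W-f\|^2.\tag{8}$$

*Proof:* Round $t$ replaces $g_{t-N}$ by $g_t$ at one position of the circle. By (6) and the evenness of $\kappa$, the terms of $U$ containing the distribution $u$ at that position sum to $\frac2N\sum_xu(x)s_t(x)$. This proves (7).

Exactly $\kappa(a-b)$ windows contain $a$ and avoid $b$, which gives the first equality in (8). The second follows from $B_W-f=-\frac mn(A_W-f)$ and $E_WA_W=f$. ∎

The last term of (8) has a negative sign. Training thus rewards the stored mixture for fluctuating. The ideal state, in which every generator equals $p$, has overlap $1$, and we now show that a small error sends the overlap below this value for good.

**Theorem 4.** Fill the history with one generator $g_0$, let $\delta=\mathrm{TV}(g_0,p)>0$, and break ties by a fixed order of the modes. Then $g_t=g_{t-N}$ for all large $t$, and

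$$\overline{\chi^2(q_t)}\ \ge\ \frac nm\left(\frac{\sqrt{mn}}{2N}\,\delta^{3/2}-\chi^2(g_0)\right).$$

For $m=n$ the bound is $\frac14\delta^{3/2}-\chi^2(g_0)$, independently of $m$ and $K$.

*Proof:* For $t>N$, both $g_t$ and $g_{t-N}$ are point masses. If they differ, then by (7) either $U$ decreases, or $U$ is unchanged and the sum of the ranks of the last $N$ modes decreases. There are finitely many states, so this happens finitely often.

Next, let $S=\{x:g_0(x)<p(x)\}$ and $\rho=p(S)$, so that $g_0(S)=\rho-\delta$. For $1\le t\le N$, Equation (6) gives

$$s_t=\frac{(1-\omega)g_0+\omega v}{p},\qquad 0\le\omega\le\frac{t(t-1)}{2mn}\le\frac{(t-1)^2}{mn},$$

for some distribution $v$, with $\omega\le1$. We have $\sum_xg_0(x)s_t(x)\ge(1-\omega)\|g_0\|^2\ge1-\omega$. Averaging $s_t$ over $S$ with weights $p$ gives

$$\min_xs_t(x)\le\frac{(1-\omega)(\rho-\delta)+\omega}{\rho}.$$

The bracket in (7) is therefore at least $(\delta-2\omega)/\rho$. This is at least $\delta/2$ whenever $t-1\le\frac12\sqrt{\delta mn}$. There are at least $\frac12\sqrt{\delta mn}$ such rounds, all with $t\le N$. Since $U_0=1+\chi^2(g_0)$ and $U$ never increases, its final value satisfies

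$$U\le1+\chi^2(g_0)-\frac{\sqrt{mn}}{2N}\,\delta^{3/2}.$$

On the final cycle, the $A_W$ are exactly the mixtures $q_t$. By (8),

$$E_W\chi^2(A_W)=\chi^2(f)+E_W\|A_W-f\|^2\ge\frac nm(1-U).\qquad∎$$

If $g_0=p+\gamma v$ for a fixed nonzero direction $v$, the initial error $\chi^2(g_0)$ has order $\gamma^2$. For small $\gamma$ and equal queues, the permanent error has order at least $\gamma^{3/2}$. This extends Corollary 2 of [1] quantitatively to queues of every length.

To treat every initial state, we add noise. In a *noisy run*, $g_t$ is the point mass at a mode drawn with probability proportional to $e^{-\beta s_t(x)}$. This is a best response to scores perturbed by Gumbel noise of scale $1/\beta$.

When all the $u_a$ are point masses, let $S_x\subseteq\mathbb Z_N$ be the positions of mode $x$. Then

$$U=\frac1{mnN}\sum_x\frac{\Phi(S_x)}{p(x)},\qquad \Phi(S)=\sum_{a,b\in S}\kappa(a-b)=\sum_W|S\cap W|\,|S\setminus W|.\tag{9}$$

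**Proposition 4.** Among sets of size $L$, an arc minimizes $\Phi$. Its value is $2\sum_{d=1}^{L-1}(L-d)\kappa(d)\le(L^3-L)/3$.

*Proof:* We may assume $2\le L<N$. List $S$ in cyclic order and fix $1\le r<L$. Let $d_i$ be the clockwise distance from the $i$th element to the $(i+r)$th. Then $r\le d_i\le N-L+r$ and $\sum_id_i=rN$.

The formula for $\kappa$ is concave on $[0,N]$, so $\kappa$ lies above its chord over $[r,N-L+r]$. The sum of the chord values at the $d_i$ depends only on $\sum_id_i$. For an arc, every $d_i$ is an endpoint of the chord, so equality holds. Summing over $r$ proves minimality. The value follows by counting pairs, and the bound follows from $\kappa(d)\le d$. ∎

**Proposition 5.** For point masses, $E_W\mathrm{TV}(A_W,p)\ge\frac nN-\sqrt{\frac nN\,U}$.

*Proof:* Put $\lambda_x=|S_x\setminus W|/|S_x|$, with $\lambda_x=1$ if $S_x$ is empty. Then $0\le\lambda_x\le1$ and $E_W\lambda_x\ge n/N$, so

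$$E_W\mathrm{TV}(A_W,p)\ge E_W\sum_x\lambda_x\,[p(x)-A_W(x)]\ge\frac nN-\frac1{mN}\sum_{x:S_x\ne\emptyset}\frac{\Phi(S_x)}{|S_x|}.$$

Since $\Phi(S)\le m|S|^2$, we have $\Phi(S)/|S|\le\sqrt{m\Phi(S)}$. Cauchy–Schwarz and (9) give $\sum_x\sqrt{\Phi(S_x)}\le\sqrt{mnNU}$, which completes the proof. ∎

These propositions control the long-run behavior of noisy training.

**Theorem 5.** From every initial history, a noisy run has the following properties almost surely.

a) The stored mixture satisfies

$$\overline{\mathrm{TV}(q_t,p)}\ \ge\ \frac nN-\sqrt{\frac{2Np_{\max}}m+\frac{2n\log K}{N\beta}}.$$

For $m=n$ the bound is $\frac12-\sqrt{4p_{\max}+(\log K)/\beta}$, independently of $m$.

b) The average $\frac1T\sum_{t=1}^Tg_t$ converges to a nonrandom distribution $f_\infty$. Fix $p$ and $\theta\in(0,1)$, and suppose that

$$\pi(x)=\frac{\sqrt{p(x)}}{\sum_y\sqrt{p(y)}}$$

is at most $\min\{\theta,1-\theta\}$ for every $x$. If $N\to\infty$, $n/N\to\theta$ and $\beta\to\infty$, at any relative rates, then $f_\infty\to\pi$.

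*Proof:* After $N$ rounds, the last $N$ modes form a finite irreducible Markov chain. Consider the law proportional to $e^{-\beta NU/2}$. By the proof of (7), one step of the chain redraws the oldest coordinate from its conditional distribution under this law and then rotates the circle. Both operations preserve the law, so it is stationary. Time averages converge almost surely to expectations $\mathbb E$ under it.

This law minimizes $\frac{\beta N}2\,\mathbb EU$ minus entropy. Compare it with a point mass at a minimizer of $U$. Since entropy is at most $N\log K$,

$$\mathbb EU\le\min U+\frac{2\log K}{\beta}.\tag{10}$$

a) Take blocks whose lengths $L_x$ are the numbers $p(x)N$ rounded up or down, with sum $N$. Then $(L_x^3-L_x)/3\le2(p(x)N)^3$. Indeed, the left side vanishes if $p(x)N\le1$, and otherwise $L_x-1$, $L_x$ and $L_x+1$ are at most one, two and three times $p(x)N$.

By (9) and Proposition 4, $\min U\le2N^2p_{\max}/(mn)$. Rotation invariance gives $\mathbb E\,\mathrm{TV}(q_t,p)=\mathbb E\,E_W\mathrm{TV}(A_W,p)$. Now apply Proposition 5, Jensen's inequality and (10).

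b) We have $f_\infty=\mathbb Ef$. Define

$$\phi(\ell)=2\int_0^\ell(\ell-u)\min\{u,\theta,1-\theta,1-u\}\,du,\qquad \Psi(f)=\sum_x\frac{\phi(f(x))}{p(x)}.$$

For an arc of length $L$, Riemann summation gives $\Phi/N^3=\phi(L/N)+o(1)$, uniformly in $L$. Proposition 4 therefore gives

$$\frac{mn}{N^2}\,U\ge\Psi(f)-o(1)$$

for every state. Arrangements in blocks give $\frac{mn}{N^2}\min U\le\min\Psi+o(1)$, where $\Psi$ is minimized over distributions.

Since $\phi''>0$ on $(0,1)$, the function $\Psi$ is strictly convex. By Jensen's inequality and (10), $\Psi(f_\infty)\le\min\Psi+o(1)$. By compactness, $f_\infty$ tends to the unique minimizer.

Finally, $\phi'(\ell)=\ell^2$ for $\ell\le\min\{\theta,1-\theta\}$. So $\phi'(\pi(x))/p(x)$ is the same for all $x$, and the minimizer is $\pi$. ∎

The bias in b) can be nearly total. For Zipf data, $p(x)\propto1/x$, we have $\pi(x)\propto x^{-1/2}$, and the hypothesis holds for large $K$. The first $K/\log K$ modes have mass tending to one under $p$ and to zero under $\pi$. Hence $\mathrm{TV}(\pi,p)\to1$, although with unlimited memory the average generator converges to $p$ [7].

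## 5 Discussion

The results bear on the feature question of [1]. Consider a block run with all $L_x$ between $1$ and $n$. For any two modes, some window misses the first and meets the second, so some $D_t$ takes different values on them. Any fixed feature map from which all the $D_t$ can be read must then separate every pair of modes. On these runs the discrimination task does force real samples apart, in contrast with the constant-ratio runs studied in [1].

Our analysis has limits. It concerns exact or noisy best responses on finitely many modes, with uniformly weighted first-in-first-out queues. It does not cover gradient steps, decaying weights, or queues spread over the whole history. Theorems 1 to 3 cover both standard losses, but Theorems 4 and 5 use the linearity of $h$, and we have not proved them for averaged logarithmic losses. Theorem 5 also gives no bound on the time needed to reach the stationary law.

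## 6 Conclusions

The mode hopping behind the analysis of Mao et al. persists for equal queues of every finite length, even when a run is judged by the mixture of all stored generators. The worst-case missing mass is governed by the share $n/(m+n)$ of memory spent on discriminators, with asymptotically matching upper and lower bounds. For the ratio loss, training descends an overlap that rewards hopping. With small noise, long queues and no dominant mode, its long-run average approaches the normalized square root of the data distribution.

## Appendix 1

*Proof of Theorem 2:* Subtract a constant so that $h(0)=0$. For uniform data the blocks of Proposition 2 have equal length $L=N/K\le2m/3$. Put

$$\Gamma(r)=\sum_{i=1}^rh(2i/L).$$

After translating time and relabeling the modes, the reference block run plays mode $k\bmod K$ in the rounds $(kL,(k+1)L]$. Call $(kL-L/2,\,kL+L/2]$ *cell* $k$, and arrange that the first new round lies in cell $0$. A round is *deviant* if its generator differs from the reference.

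A reference window contains $a_x\le L$ rounds of mode $x$, and at most two of its blocks are partial. Its distance from $p$ is therefore

$$\frac1m\sum_x\Big(a_x-\frac L2\Big)_+\ge\frac12-\frac{L}{2m}=\frac12-\frac1K.\tag{11}$$

We will choose a number of cells $J$, depending only on $K$ and $h$, then take $\varepsilon$ small and $N\ge\varepsilon^{-2}$. Constants in $O(\cdot)$ may depend on $K,h,J$. We show that the hypothesis of the theorem holds again at the end of cell $J$.

*Step 1: deviations stay near the block boundaries.* Consider a reference round with $a$ rounds of its block before it and $b$ after it. The mode played has $ms_t=\Gamma(a)+\Gamma(b)$, because no window avoiding $t$ meets both parts. By Proposition 1, every other mode has $ms_t\ge\Gamma(L)$. With $d=1+\min\{a,b\}$, the margin is at least

$$\sum_{i=0}^{d-1}\big[h(2-2i/L)-h(2i/L)\big]\ge cd,\qquad c=\tfrac12\,[h(3/2)-h(1/2)].$$

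Here all terms are nonnegative, and at least half have $i\le L/4$. In cell $k$ we have $d\ge|t-kL|$.

As $h$ is Lipschitz, a deviant round at lag $\ell<N$ changes each $ms_t(x)$ by at most $C\ell/N$, where $C=C(K,h)$. Older rounds have no effect. Define recursively

$$Q_k=\varepsilon N+\sum_{j=0}^{k-1}(2R_j+1),\qquad R_k=8CQ_k/c.$$

Then $R_k\le C_k\varepsilon N$, with $C_k$ independent of $J$.

We claim that for $k\le J$, all new deviant rounds in cell $k$ lie within $R_k$ of $kL$. Suppose $t$ is the first exception, and put $e=|t-kL|>R_k$. The history and the earlier cells contribute at most $Q_k$ deviant rounds. Cell $k$ contributes at most $2R_k+1$ more, at lags at most $2e$. Each $ms_t(x)$ thus changes by at most

$$CQ_k+\frac{2C(2R_k+1)e}{N}<\frac{ce}4$$

for small $\varepsilon$. The reference mode is still the unique best response, a contradiction.

*Step 2: each boundary has one switch.* Fix $1\le k\le J$, and let $x$ and $y$ be the reference modes before and after $kL$. Consider rounds with $|t-kL|\le R_k+2$. There, both $ms_t(x)$ and $ms_t(y)$ equal $\Gamma(L)+O(\varepsilon N)$.

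By (4), the reference value of $ms_t$ for a mode grows by $h(2)$ per round for $m-L\ge L/2$ rounds after its block ends. Every third mode has its block at least $L/2$ rounds from $t$ in both directions. By the monotonicity in the proof of Proposition 1, its value of $ms_t$ is at least $\Gamma(L)+\lfloor L/2\rfloor h(2)-O(\varepsilon N)$. So only $x$ and $y$ can be played.

In these rounds, $\alpha_t(x)$ and $\alpha_{t-m}(y)$ equal $2+O(\varepsilon)$, while $\alpha_{t-m}(x)$ and $\alpha_t(y)$ are $O(\varepsilon)$. By (2), $m[s_t(x)-s_t(y)]$ increases by $2h(2)+O(\varepsilon)>0$ per round. The run therefore switches from $x$ to $y$ once, with at most one tied round. Let $kL+u_k$ be the last round of the cell that plays only $x$. Then $|u_k|\le R_k+1$.

*Step 3: the switching times average out.* Let $K+2\le k\le J$ and $t=kL+u$ with $|u|\le R_k+2$. We claim that

$$ms_t(x)=\Gamma(L+u-u_{k-1}-1)+O(\varepsilon^2N),$$

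$$ms_t(y)=\Gamma(L-u+u_{k+1-K})+O(\varepsilon^2N).$$

To see this, let $r$ and $r'$ be the two arguments of $\Gamma$, and index the $m$ windows in (2) by $i=0,\dots,m-1$. Counting from the newest, window $i$ contains $(r-i)_+$ rounds of $x$. Counting from the oldest, window $i$ contains $(r'-i)_+$ rounds of $y$. The exceptions are the $O(\varepsilon N)$ windows that reach past switch $k$ or switch $k-K$. Their counts are wrong by $O(\varepsilon N)$, which changes each value of $h$ by $O(\varepsilon)$. Tied rounds add $O(1)$ in total. This proves the claim.

For $v=O(\varepsilon N)$ we have $\Gamma(L+v)=\Gamma(L)+vh(2)+O(\varepsilon^2N)$. The score difference changes sign within two rounds of $kL+u_k$, so

$$u_k=\tfrac12\,(u_{k-1}+u_{k+1-K})+O(\varepsilon^2N).\tag{12}$$

Without the error term, all later values are convex combinations of any $K-1$ consecutive values. Each of the next $K-1$ values gives weight at least $2^{1-K}$ to the most recent one. The range of $K-1$ consecutive values therefore shrinks by a factor $1-2^{1-K}$ every $K-1$ steps.

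The starting values $u_3,\dots,u_{K+1}$ are bounded by $C'\varepsilon N$, with $C'$ independent of $J$. Choose $J$ so that, without error terms, the last $K$ values have range at most $\varepsilon N/(2K)$. The error terms add only $O(\varepsilon^2N)$. The $N$ rounds ending with cell $J$ then differ from the reference shifted by $u_J$ in at most

$$\sum_{k=J-K+1}^{J}\big(|u_k-u_J|+1\big)\le\frac{\varepsilon N}{2}+O(\varepsilon^2N)\le\varepsilon N$$

places.

The argument can now be repeated forever. At all times, $q_t$ is within $O(\varepsilon)$ of a window of a block run. Equation (11) gives the theorem once $\varepsilon$ is small enough. ∎
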